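# Tight Bounds in the Window Size for Occlusion Robustness Verification of Binarized Neural Networks

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

This paper concerns *Binarized Neural Networks* (BNNs) [1] and their robustness when a rectangular window of the input image is overwritten [2]. Verification of BNNs is NP-complete in general [3]. Goyal and Dutta [4] showed that a harmful occlusion can be found in polynomial time if the window has a single colour. They also showed that the problem is NP-complete if each pixel of the window takes its own real value in $[0,255]$. In their reduction the window is the whole image, and a preprocessing layer turns each pixel into one Boolean variable. Occluders, however, are usually small. We therefore ask: *how many Boolean variables is a window of $s$ pixels worth to a BNN?*

For fully connected networks with integer biases and an integer-valued original image, the answer is $(1+o(1))s^2$. More generally, suppose that the first hidden layer has $N$ neurons, and that its biases and the original image have $p$ fractional bits. Then the answer is
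$$(1+o(1))\cdot s\cdot\min\{\,s+p,\ \log(N/s)\,\}$$
as $s$ and $N/s$ grow. We prove this by deterministic reductions to and from circuit satisfiability. For fixed $p$ and instances of size $S$, it has three consequences.

- First, robustness can be decided in time $2^{s^2+O(s)}S^{O(1)}$, whatever the width and depth. The coefficient of $s^2$ can be lowered exactly as far as the coefficient of $n$ in the $2^n$ bound for circuits with $n$ inputs.
- Second, windows of $O(\sqrt{\log S})$ pixels can be handled in polynomial time. This range extends by a computable unbounded factor if and only if $\mathrm{FPT}=\mathrm{W[P]}$.
- Third, the bound on $p$ is needed. Without it, the problem is $\mathrm{W[P]}$-complete in the parameter $s$.

A separate reduction shows that the quadratic exponent already appears with one hidden layer, although there we do not determine its coefficient.

The best earlier algorithm that we know enumerates the $N^{O(s)}$ faces of the first-layer hyperplane arrangement; see Li et al. [5]. For ReLU networks, Froese et al. [6] proved that verification is $\mathrm{W[1]}$-hard in the input dimension, using unrestricted weights. The number $s^2$ is familiar from Zuev's count of threshold functions [7], which rests on a theorem of Odlyzko [8]. If the window is viewed as the weight vector of a threshold function, that count shows that a first layer can have $2^{(1-o(1))s^2}$ activation patterns. A reduction needs more, namely an efficiently constructible map from the patterns *onto* all truth assignments. Our main construction gives such a map with two layers, for all $N$ and $p$. No result here relies on the Exponential Time Hypothesis, whose refutation was recently reported (see [9, 10]).

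Section 2 fixes the model and the complexity classes. Section 3 gives the two reductions, their consequences, the case of one hidden layer, and a numerical example.

## 2 Background

This section collects the definitions and the one external theorem on which the main equivalences depend. Logarithms are to base 2, and $\|a\|$ is the distance from a real number $a$ to the nearest integer.

### 2.1 Binarized Neural Networks (BNNs)

The input layer holds real pixel values. Every hidden neuron computes $\operatorname{sign}(w\cdot a+b)$, where $a$ is the output of the previous layer and $\operatorname{sign}(0)=+1$. Each neuron has its own bias $b$, as in the worked example of [4]. The label is the sign of a single output neuron or the ARGMAX of several.

In a *fully connected* BNN all weights are $\pm1$, and we set $q=2$. If edges may be missing, the weights lie in $\{-1,0,1\}$, and we set $q=3$. We treat both cases together and use two elementary facts.

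- **(F1)** A Boolean circuit can be converted in polynomial time into layers of sign neurons with weights in $\{-1,0,1\}$ and integer biases. One uses NOT, OR and AND gadgets as in [4], together with neurons that copy a value.
- **(F2)** Zero weights after the first hidden layer can be removed by doubling the hidden widths. Keep two copies of each hidden neuron. Replace an outgoing weight $w\ne0$ by $(w,w)$ and a weight $0$ by $(1,-1)$, and double the biases of the later layers.

### 2.2 Image Representation

An image is a vector of pixel values. An image and a network have *precision* $p$ if the pixel values and the biases of the first hidden layer are integer multiples of $2^{-p}$, written in binary with $p$ fractional digits. An 8-bit image and a network with integer biases have precision $0$.

### 2.3 Occlusion and Robustness

**Definition 2.1 (NUOP [4]).** An instance of the non-uniform occlusion problem consists of a BNN $\Psi$, an image $x$, and the width and height of a window. The question is whether there are a position of the window and real values in $[0,255]$ for its pixels such that the resulting image $x'$ satisfies $\Psi(x')\neq\Psi(x)$.

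Thus the yes-instances are the non-robust ones. We write $S$ for the size of the instance and $s$ for the area of the window. We let $N\ge s$ be an upper bound on the width of the first hidden layer, and put
$$\ell=\min\{\,s\log q+p,\ \log(N/s)\,\}.$$

### 2.4 Complexity Classes

Circuit-SAT asks whether a Boolean circuit $C$ with $n$ inputs is satisfiable. A problem with parameter $\kappa$ and input length $\lambda$ is in FPT if it is solvable in time $f(\kappa)\lambda^{O(1)}$ for a computable $f$. It is in $\mathrm{W[P]}$ if it reduces in such time to Circuit-SAT with at most $f(\kappa)\lceil\log\lambda\rceil$ inputs [12]. The assumption $\mathrm{FPT}\ne\mathrm{W[P]}$ follows from $\mathrm{FPT}\neq\mathrm{W[1]}$. A language is in $\beta_j$ if it reduces in polynomial time to Circuit-SAT with $O(\log^j\lambda)$ inputs [13].

Call a function $\iota$ on the positive integers an *order* if it is positive-integer-valued, computable, nondecreasing and unbounded.

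**Theorem 2.1 ([11]; see [12, Chapter 3]).** *$\mathrm{FPT}=\mathrm{W[P]}$ if and only if Circuit-SAT is solvable in time $2^{n/\iota(n)}|C|^{O(1)}$ for some order $\iota$.*

## 3 Computational Complexity Results

### 3.1 Problem 1: Describing a Window by Boolean Variables

**Theorem 3.1.** *At each position of the window, the first hidden layer has at most $2^{s(\ell+11)}$ activation patterns. NUOP reduces in polynomial time to Circuit-SAT with at most $s(\ell+12)$ inputs.*

#### Proof of the Upper Bound

Fix a position, and let $z\in[0,255]^s$ be the content of the window. A neuron of the first hidden layer computes $\operatorname{sign}(w\cdot z+c)$, where $c\in2^{-p}\mathbb Z$ collects the bias and the unoccluded pixels. Call the neuron *live* if it takes both signs on $[0,255]^s$.

**Lemma 3.1 (Few Live Neurons).** *The live neurons have at most $255s\,2^{\ell}$ distinct pairs $(w,c)$.*

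**Proof:** There are at most $q^s$ vectors $w$. For each of them, $w\cdot z$ ranges over an interval $[a,a']$ with integer endpoints and length at most $255s$. The neuron is live only if $-c\in(a,a']$, which leaves at most $255s\,2^p$ values of $c$. So there are at most $\min\{N,\,255s\,2^pq^s\}\le255s\,2^\ell$ pairs. $\square$

Put $\eta=2^{-p}/(s+1)!$. Let $H$ consist of the equations $z_i=0$ and $z_i=255$ for each pixel, and the equations $w\cdot z+c=0$ and $w\cdot z+c=-\eta$ for each live pair. The next lemma is a standard linear programming argument; compare [6, Theorem 3.5].

**Lemma 3.2 (Test Points).** *Every first-layer activation pattern attained on $[0,255]^s$ is attained at a point of $[0,255]^s$ that is the unique solution of $s$ equations from $H$.*

**Proof:** Fix an attained pattern. Consider the polytope of points $(z,\tau)\in[0,255]^s\times[0,1]$ such that $w\cdot z+c\ge0$ for the live neurons with output $+1$, and $w\cdot z+c+\tau\le0$ for those with output $-1$.

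The maximum of $\tau$ is positive and is attained at a vertex. That vertex solves a nonsingular system of $s+1$ equations with coefficients in $\{-1,0,1\}$ and right-hand sides in $2^{-p}\mathbb Z$. By Cramer's rule the maximum is at least $\eta$. Decreasing $\tau$ to $\eta$ preserves feasibility, so the slice $\tau=\eta$ is a nonempty polytope. Any vertex of this slice is a point as required. $\square$

**The Algorithm.** For each position and each set of $s$ equations from $H$:

1. Solve the equations. Discard the set unless the solution is unique and lies in $[0,255]^s$.
2. Evaluate $\Psi$ on the occluded image. Report NON-ROBUST if the label has changed.

If no label changes, report ROBUST. The first-layer pattern determines the label, so the algorithm is correct by Lemma 3.2.

**Complexity Analysis.** Lemma 3.1 gives $|H|\le512s\,2^\ell$. Hence the number of sets at each position is
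$$\binom{|H|}{s}\le(512e\,2^{\ell})^s\le2^{s(\ell+11)}.$$
This proves the first claim of Theorem 3.1.

For the second claim, note that the $i$-th set in lexicographic order can be computed from $i$ in polynomial time. Consider the polynomial-time procedure that takes $i$ and runs steps 1 and 2 on the $i$-th set, if it exists, at every position. The Cook–Levin construction turns it into a circuit with at most $s(\ell+12)$ inputs. This circuit is satisfiable exactly when the network is not robust. $\square$

### 3.2 Problem 2: Storing Boolean Variables in a Window

**Definition 3.1 (Decoder).** A *decoder* for $n$ variables is a BNN $D$ with $s$ inputs, one hidden layer and $n$ output sign neurons, such that $D([0,255]^s)=\{-1,1\}^n$.

The preprocessing layer of [4] produces $n=s$ variables. Given any integer $L\le\ell$, we construct a decoder for nearly $sL$ variables.

The idea is to store the variables in the *coefficients* of linear equations that the window satisfies modulo 1. Integer biases let the first layer test such equations. About $s$ equations can hold at once, and each has about $s$ coefficients. The difficulty is to make sure that no unintended equation holds.

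#### Parameters

Assume that $k=\min\{s,L\}$ is larger than a suitable absolute constant. Put
$$B=\lfloor s/k\rfloor,\qquad t=\lfloor s/B\rfloor,\qquad m=\lceil16t/\log t\rceil,\qquad d=\lceil\log t\rceil,$$
$$r=t-m-d-2,\qquad g=L-3m,\qquad\delta=2^{m-L}.$$
Then $k\le t<2k$ and $s(1-1/k)\le Bt\le s$. Since $k$ is large, we have $r\ge t/2$, $g\ge1$ and $m\ge2d+6$. In particular, $2^m\ge64t^2$ and $\delta<1/2$.

We also have $t\log q+p\ge L$. Indeed, if $k=L$ then $t\ge L$, and if $k=s$ then $t=s$. Consequently
$$(r-1)\log q+p\ \ge\ L-2(m+d+3)\ \ge\ g.\tag{1}$$

The window will contain $B$ *blocks* of $t-2$ pixels. Each block has $r$ *slots*, and each slot stores a *message* $\alpha\in\{-1,1\}^g$.

#### Tests

Let $A=\{0,2\}$ if $q=2$, and $A=\{0,1,2\}$ if $q=3$. Encode a message $\alpha$ as follows. Its first $\min\{p,g\}$ bits are the binary digits of a number $\theta(\alpha)\in[0,1)$. Its remaining bits are written in base $q$ as a word $a(\alpha)\in A^{r-1}$, which is possible by (1).

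A *test* for slot $i\in\{1,\dots,r\}$ with message $\alpha$ is a pair $(v,\theta(\alpha))$, where $v\in A^{t-2}$ has three parts:

- the word $a(\alpha)$, with an arbitrary element of $\{0,2\}$ inserted at position $i$;
- an arbitrary *pad* in $\{0,2\}^m$;
- the $d$ binary digits of $i$, each multiplied by 2.

A test determines its slot and its message. The number of tests is
$$T=r\,2^{g+m+1}=2r\,2^{L-2m}.$$

Odlyzko [8] showed that the span of random sign vectors rarely contains other sign vectors. The next lemma is a version in which almost all entries are prescribed. Like his proof, ours splits linear combinations by the size of their support.

**Lemma 3.3 (Isolation).** *Let $r$ be sufficiently large, let $m\ge16r/\log r$, and let $Q\ge r$ be prime. Prescribe the off-diagonal entries of a matrix $M\in\{0,1,2\}^{r\times r}$ arbitrarily. Then one can choose its diagonal entries in $\{0,2\}$, and a matrix $P\in\{0,2\}^{r\times m}$, such that the following hold over $\mathbb F_Q$.*

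1. *$M$ is invertible.*
2. *If $\mu\in\mathbb F_Q^r$ satisfies $\mu M\in\{0,1,2\}^r$ and $\mu P\in\{0,2\}^m$, then $\mu$ is zero or a standard basis vector.*

**Proof:** Choose the diagonal entries in order. The $j$-th leading principal minor is an affine function of $M_{jj}$ whose slope is the previous minor (taken to be 1 for $j=1$). So one of the values $0,2$ keeps it nonzero. This gives property 1.

Call $\mu$ a *candidate* if $\mu M\in\{0,1,2\}^r$ and $\mu$ is neither zero nor a standard basis vector. There are at most $3^r$ candidates. A subspace of dimension $u$ contains at most $3^u$ points of $\{0,1,2\}^r$, because it projects injectively onto some $u$ coordinates. Hence at most $(3r)^{\sqrt r}$ candidates have support of size at most $\sqrt r$.

Choose the columns of $P$ independently as $2\xi$, with $\xi$ uniform in $\{0,1\}^r$. A candidate *survives* a column if $\mu\cdot\xi\in\{0,1\}$. Let $u$ be the size of its support.

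If $u=1$, its nonzero entry differs from 1, so it survives with probability $1/2$. If $u\ge2$, take nonzero entries $\mu_i,\mu_j$ and fix the other coordinates of $\xi$. Since $Q$ is odd, at least three of $0,\mu_i,\mu_j,\mu_i+\mu_j$ are distinct. So the candidate survives with probability at most $3/4$.

For large $u$ we use the usual Fourier estimate (cf. [14]). For every $c\in\mathbb F_Q$,
$$\Pr[\mu\cdot\xi=c]\le\frac1Q\sum_{a\in\mathbb F_Q}\prod_{\mu_i\ne0}\Big|\cos\frac{\pi a\mu_i}Q\Big|\le\frac1Q\sum_{a\in\mathbb F_Q}\Big|\cos\frac{\pi a}Q\Big|^u\le\frac1Q+\int_{\mathbb R}e^{-\pi^2ux^2/2}\,dx\le\frac1Q+\frac1{\sqrt u}.$$
The second step is Hölder's inequality. The third uses $\cos x\le e^{-x^2/2}$ for $|x|\le\pi/2$. Thus a candidate with $u>\sqrt r$ survives a column with probability at most $4r^{-1/4}\le r^{-1/8}$.

The probability that some candidate survives all $m$ columns is therefore at most
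$$(3r)^{\sqrt r}(3/4)^m+3^r\,r^{-m/8}\ \le\ (3r)^{\sqrt r}(3/4)^{16r/\log r}+(3/4)^r,$$
which is less than 1 for large $r$. This gives property 2. $\square$

**Lemma 3.4 (Selection).** *Let $\alpha_1,\dots,\alpha_r$ be any messages. There are a vector $y\in(2^{-L}\mathbb Z)^{t-2}$ and, for each $i$, a test $(v_i,\theta_i)$ for slot $i$ with message $\alpha_i$, such that*
$$\|v_i\cdot y-\theta_i\|<\delta\ \text{ for all } i,\qquad\|v\cdot y-\theta\|>\delta\ \text{ for every other test }(v,\theta).$$

**Proof:** By Bertrand's postulate there is a prime $Q$ with $2^{L-m}\le Q\le2^{L-m+1}$. From $2^m\ge64t^2$ and $L=g+3m$ we obtain
$$Q\ge\max\{r,\,2^{g+2}\},\qquad 7T<Q,\qquad 2t\,2^{-L}\le\frac1{4Q},\qquad\frac1Q\le\delta\le\frac2Q.\tag{2}$$

Apply Lemma 3.3 with $a(\alpha_i)$ as the off-diagonal part of row $i$. Let $v_i$ be row $i$ of $[M\,|\,P]$ followed by the doubled digits of $i$, and let $\theta_i=\theta(\alpha_i)$. The vectors $v_i$ are linearly independent over $\mathbb F_Q$. By property 2, a test vector in their span is either zero or one of them. It cannot be zero, because its last part encodes a positive integer.

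Choose integers $c_i$ with $|c_i/Q-\theta_i|\le1/(2Q)$. Let $Y\in\{0,\dots,Q-1\}^{t-2}$ be a uniformly random solution of the congruences $v_i\cdot Y\equiv c_i\pmod Q$. Then $\|v_i\cdot Y/Q-\theta_i\|\le1/(2Q)$ for all $i$. Consider any other test $(v,\theta)$.

- If $v=v_i$ for some $i$, then $\theta\neq\theta_i$. So $\|\theta-\theta_i\|\ge2^{-g}\ge4/Q$, and hence $\|v\cdot Y/Q-\theta\|>3/Q$.
- Otherwise $v$ lies outside the span of the $v_i$, so $v\cdot Y$ is uniform modulo $Q$. Hence $\|v\cdot Y/Q-\theta\|\le3/Q$ with probability at most $7/Q$.

Since $7T<Q$, some $Y$ gives distance more than $3/Q$ for all the other tests.

Obtain $y$ by rounding each coordinate of $Y/Q$ to a multiple of $2^{-L}$. By (2), this changes each inner product by at most $1/(4Q)$. The selected tests now have distance at most $3/(4Q)<\delta$, and the others have distance more than $11/(4Q)>\delta$. $\square$

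#### Reduction Construction

**Step 1: Layout.** Number the pixels of the window $0,\dots,s-1$, and write $y_j=z_j-128$. Pixel 0 is the *tolerance pixel* and pixel 1 is the *balance pixel*. Among the others choose $B$ disjoint blocks of $t-2$ pixels. This is possible because $B(t-2)\le s-2$.

**Step 2: Test Gadgets.** Take a block, a test $(v,\theta)$, and an integer $c$ with $|c|\le2t$. Place $v$ on the block and extend it by zeros. Add the two hidden neurons
$$u^{\pm}=\operatorname{sign}\Big(\sum_{j\ne0}(v_j-1)\,y_j-\theta-c\pm y_0\Big).$$
Their weights lie in $\{-1,0,1\}$, and are all $\pm1$ when $q=2$. As functions of $z$, their biases are multiples of $2^{-p}$.

**Step 3: Variable Gadgets.** For each block, slot $i$ and index $h\le g$, add the output neuron
$$\operatorname{sign}\Big(\sum\alpha(h)\,(u^+-u^-)\Big).$$
The sum runs over all gadgets of Step 2 that belong to this block and slot, and $\alpha(h)$ is the $h$-th bit of the gadget's message. This defines a network $D$ with $n=Brg$ outputs.

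**Step 4: The Instance.** Let $C$ be a circuit with at most $n$ inputs. Let the window cover the image $x$, all of whose pixels equal 128. If $C$ accepts $D(x)$, then $C$ is satisfiable, and we replace it by a literal that is false at $D(x)$. Let $\Psi$ be $D$ followed by $C$, using (F1) and (F2). Then $\Psi(x)=-1$.

#### Correctness of the Reduction

We show that $D$ is a decoder. Prescribe a message for every slot of every block, and fill each block by Lemma 3.4. Set $y_j=0$ on unused pixels.

Adding integers to the $y_j$ does not change the distances in Lemma 3.4. We may therefore arrange that all partial sums of the block values lie in $[0,1)$, and then each value lies in $(-1,1)$. Let $y_1$ be minus their total, and let $y_0=\delta$. All pixels now lie in $[127,129]$ and are multiples of $2^{-L}$.

Since $\sum_{j\ne0}y_j=0$, we have
$$u^\pm=\operatorname{sign}(v\cdot y-\theta-c\pm\delta).$$
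So $u^+-u^-$ equals 2 if $|v\cdot y-\theta-c|<\delta$, and equals 0 if $|v\cdot y-\theta-c|>\delta$. The integer nearest to $v\cdot y-\theta$ has absolute value at most $2t$, and $\delta<1/2$. By Lemma 3.4, exactly one gadget in each slot therefore has $u^+\neq u^-$, and it carries the prescribed message. Step 3 outputs the bits of that message.

Hence $D$ is onto. It follows that some occlusion gives the label $+1$ if and only if $C$ is satisfiable.

The window need not cover the image. Take a constant image of value 128 and of any larger size. Extend the first-layer weights periodically, with the sides of the window as periods, keeping each neuron written in the centred values $y$. Unoccluded pixels contribute zero, and every position of the window meets each residue class once. So the same argument applies at every position.

#### Complexity

After the doubling in (F2), the width of the first hidden layer is
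$$4(4t+1)BT=8(4t+1)\,Br\,2^{L-2m}\le s\,2^L\le N.$$
Both $r/t$ and $g/L$ are $1-O(1/\log k)$, and $Bt\ge s(1-1/k)$. Hence $n=(1-O(1/\log k))\,sL$. The network contains *all* tests, so its construction is deterministic; randomness was used only to show that suitable occlusions exist. We have proved the following.

**Theorem 3.2.** *There are constants $c_0,k_0$ with the following property. Let $L\le\ell$ be an integer with $k=\min\{s,L\}\ge k_0$. Then a decoder for*
$$n\ge(1-c_0/\log k)\,sL\ge sL/2$$
*variables, of precision $p$ and hidden width at most $s2^L$, can be constructed in time $(s2^L)^{O(1)}$. Each of its outputs is attained on a window whose pixels have $L$ fractional bits. Circuit-SAT with $n$ inputs reduces, in time $(s2^L|C|)^{O(1)}$, to NUOP with parameters $s,N,p,q$.*

**Corollary 1.** *Restrict the pixels of the window to $b$ fractional bits, where $b=\infty$ is allowed. As $\min\{s,b,\ell\}\to\infty$, the largest number of variables of a decoder with parameters $s,N,p,q$ is*
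$$(1+o(1))\cdot s\cdot\min\{\,b,\ s\log q+p,\ \log(N/s)\,\}.$$

**Proof:** There are at most $2^{s(b+8)}$ windows, and at most $2^{s(\ell+11)}$ patterns by Theorem 3.1. For the lower bound, apply Theorem 3.2 with $L=\lfloor\min\{b,\ell\}\rfloor$. $\square$

For example, with real pixels and width $N=s^c$ for a constant $c>1$, the window is worth $(c-1+o(1))\,s\log s$ variables.

### 3.3 Problem 3: Robustness as a Function of the Window Size

**Theorem 3.3.** *Fix $p\ge0$ and $q\in\{2,3\}$.*

1. *NUOP is solvable in time $q^{s^2}2^{O(s)}S^{O(1)}$. In particular, it is solvable in polynomial time for $s=O(\sqrt{\log S})$.*
2. *For every $\gamma>0$, NUOP is solvable in time $q^{(\gamma+o(1))s^2}S^{O(1)}$ if and only if Circuit-SAT is solvable in time $2^{(\gamma+o(1))n}|C|^{O(1)}$.*
3. *For every integer $j\ge2$, NUOP restricted to $s\le(\log S)^{j-1}$ is $\beta_j$-complete under polynomial-time reductions.*

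**Proof:** Theorem 3.1 gives a circuit with at most $s^2\log q+O(s)$ inputs. This proves part 1 and the "if" direction of part 2.

Conversely, take a circuit with $n$ inputs. Let $s$ be the least perfect square for which Theorem 3.2, with $L=\lfloor s\log q\rfloor$ and $N=s2^L$, gives at least $n$ variables. We obtain an instance with a square window and
$$s^2\log q=(1+o(1))\,n,\qquad S\le2^{O(\sqrt n)}|C|^{O(1)}.\tag{3}$$
The construction time obeys the same bound as $S$. This proves the "only if" direction.

In part 3, membership follows from Theorem 3.1, since we may take $N\le S$ and so $\ell\le\log S$. For hardness, take a circuit of size $\lambda^{O(1)}$ with $O(\log^j\lambda)$ inputs. Apply Theorem 3.2 with $L=\lceil c\log\lambda\rceil$, $s=L^{j-1}$ and $N=s2^L$. This gives at least $L^j/2$ variables, which suffices for a large constant $c$. Add unused gates so that $S\ge2^L$, and hence $s\le(\log S)^{j-1}$. $\square$

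For a CNF formula, the network in (3) has three hidden layers. A base smaller than $q$ at that depth would thus solve CNF-SAT in time $2^{(1-\varepsilon)n}$ times a polynomial, which remains open [9, Section 1.2].

**Theorem 3.4.** *Let $q\in\{2,3\}$. If the precision is unrestricted, NUOP with parameter $s$ is $\mathrm{W[P]}$-complete. For each fixed precision $p$, the following are equivalent.*

1. *$\mathrm{FPT}=\mathrm{W[P]}$.*
2. *For some order $\iota$, NUOP is solvable in time $2^{s^2/\iota(s)}S^{O(1)}$.*
3. *For some order $\iota$, NUOP restricted to $s^2\le\iota(S)\log S$ is solvable in polynomial time.*

**Proof:** Membership in $\mathrm{W[P]}$ follows from Theorem 3.1 and $\ell\le\log S$. For hardness, take a circuit with at most $f(\kappa)\lceil\log\lambda\rceil$ inputs. Apply Theorem 3.2 with
$$s=\max\{2f(\kappa),k_0\},\qquad L=p=\max\{\lceil\log\lambda\rceil,k_0\},\qquad N=s2^L.$$
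The $sL/2$ variables suffice, and $s$ depends only on $\kappa$. Now fix $p$.

$(1\Rightarrow2)$ Theorem 3.1 gives a circuit with $O(s^2)$ inputs. Apply Theorem 2.1.

$(2\Rightarrow3)$ Put $\iota'(S)=\iota(\lceil\sqrt{\log S}\,\rceil)$, and suppose that $s^2\le\iota'(S)\log S$. If $s<\sqrt{\log S}$, use part 1 of Theorem 3.3. Otherwise $\iota(s)\ge\iota'(S)$, so $2^{s^2/\iota(s)}\le S$.

$(3\Rightarrow1)$ Given a circuit with a large number $n$ of inputs, build the instance in (3). It has $s^2\le2n$. Let $a=\lceil\sqrt n\,\rceil$, and add unused gates so that
$$\log S\ge a+2n/\iota(2^a).$$
Then $\iota(S)\log S\ge2n\ge s^2$, so the polynomial-time algorithm applies. It decides the circuit in time $2^{O(a+n/\iota(2^a))}|C|^{O(1)}$. Theorem 2.1 gives $\mathrm{FPT}=\mathrm{W[P]}$. $\square$

### 3.4 Problem 4: Networks with One Hidden Layer

**Definition 3.2 (Multicoloured Clique).** The input is a graph on $\{1,\dots,n\}$ whose vertices have $K\le n$ colours. The question is whether it has a clique with one vertex of each colour.

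#### Reduction Construction

We label vertices so that sums of two labels identify pairs, a device also used in [6]. Put $a(v)=v+2nv^2$. For $u\ne v$ we have $u+v<2n$. So $a(u)+a(v)$ determines $u+v$ and $u^2+v^2$, and hence $\{u,v\}$. Let $m=\lceil\log(8n^4)\rceil$, so that all these sums are below $2^m$.

The image is again constant, of value 128. The window has $s=3m+K+1$ pixels. Their centred values are $\rho_j,\rho_j',\rho_j''$ for $j\le m$, then $\chi_1,\dots,\chi_K$, and one balance value. For an integer $0\le a<2^m$, let $\langle a\rangle$ be the sum of those $\rho_j$ for which the $j$-th binary digit of $a/2^m$ is 1.

**Step 1: Structural Equations.** One equation says that all $s$ values sum to 0. For each $j$ and each choice of two of $\rho_j,\rho_j',\rho_j''$, another says that their sum plus $\rho_1+\dots+\rho_{j-1}$ equals 1. This gives $3m+1$ equations.

**Step 2: Graph Equations.** For a vertex $v$ of colour $i$, take $\chi_i+\langle a(v)\rangle=0$. For an edge $uv$ with colours $i\ne i'$, take $\chi_i+\chi_{i'}+\langle a(u)+a(v)\rangle=0$. Let $E$ be the number of graph equations.

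**Step 3: BNN Construction.** Every equation has the form $e\cdot y=c$ with $e\in\{0,1\}^s$ and $c\in\{0,1\}$. Replace it by $\zeta=0$, where $\zeta=(2e-\mathbf 1)\cdot y-2c$. The first structural equation is unchanged, and when it holds, each replacement is equivalent to its original.

For each equation add the hidden neurons $\operatorname{sign}(\zeta)$ and $\operatorname{sign}(-\zeta)$. Their sum is 2 if $\zeta=0$, and 0 otherwise. Repeat each structural equation $E+1$ times. The output neuron has all weights $+1$ and bias $-2R$, where
$$R=(E+1)(3m+1)+K+\binom K2.$$

#### Correctness of the Reduction

The label is $+1$ exactly when at least $R$ equations hold, counted with multiplicity. This requires all structural equations to hold. In particular, the original image $y=0$ has label $-1$.

By induction on $j$, the structural equations force $\rho_j=\rho_j'=\rho_j''=2^{-j}$. Hence $\langle a\rangle=a/2^m$. At most one vertex equation per colour and one edge equation per pair of colours can then hold. So the count $R$ is reached exactly when $\chi_i=-a(v_i)/2^m$ for a multicoloured clique $v_1,\dots,v_K$. For any such clique the resulting values, including the balance value, lie in $[-3,3]$. They therefore form a valid occlusion.

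#### Complexity

The construction takes polynomial time, and $s=K+O(\log n)$.

We apply it to $k\times k$ Clique, which is the case of $k$ colours with $k$ vertices each. First split the colours into $K=\lceil\sqrt{k\log k}\,\rceil$ groups of nearly equal size. The new vertices of colour $i$ are the multicoloured cliques of group $i$, and we reject if there are none. Two new vertices are adjacent if their union is a clique. The new graph has $2^{O(\sqrt{k\log k})}$ vertices. Hence $s=O(\sqrt{k\log k})$ and $S=2^{O(\sqrt{k\log k})}$.

**Theorem 3.5.** *Consider fully connected BNNs with one hidden layer and precision 0. If NUOP for these networks is solvable in time $2^{o(s^2)}S^{O(1)}$, then $k\times k$ Clique is solvable in time $2^{o(k\log k)}$.*

The conclusion is the negation of Szeider's $k\times k$ Clique Hypothesis (see [10, Section 1.1]). Under that hypothesis, the optimal exponent for one hidden layer is therefore also of order $s^2$.

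### 3.5 Example: Reading Messages from a Window

The bounds above are asymptotic, and a small window shows no gain. The following simplified block only illustrates the mechanism of Section 3.2.

#### 3.5.1 Setup

A $2\times4$ window holds the tolerance pixel, the balance pixel and one block of six pixels. There are three slots with two bits each, written here as 0 and 1. All offsets $\theta$ are 0. The test vectors are $v=2e$, where for slots 1, 2 and 3 respectively
$$e=(1,a,a',\pi,0,1),\qquad e=(a,1,a',\pi,1,0),\qquad e=(a,a',1,\pi,1,1).$$
Here $aa'$ is the message and $\pi$ is a one-bit pad. We store the messages $10$, $01$ and $10$.

#### 3.5.2 Analysis of the Tests

Without the pad, the three intended vectors would satisfy $e_1+e_2-e_3=(0,2,0,0,0)$. Any vector orthogonal to all three would have second coordinate 0. Slot 1 could then not distinguish $10$ from $00$.

The pads $1,0,0$ remove this ambiguity. Take $Y=(-4,1,-5,-2,4,5)$, and give the block the centred values $Y/32$. Set both the balance value and the tolerance to $1/32$. Then $v\cdot y=e\cdot Y/16$, so a test passes exactly when its entry in Table 1 is 0.

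| Slot | Message 00 | Message 01 | Message 10 | Message 11 |
|---|---|---|---|---|
| 1 | 1, −1 | −4, −6 | 2, **0** | −3, −5 |
| 2 | 5, 3 | **0**, −2 | 1, −1 | −4, −6 |
| 3 | 4, 2 | 5, 3 | **0**, −2 | 1, −1 |

Table 1: The values $e\cdot Y$ for $\pi=0$ and $\pi=1$. One test passes in each slot, and it carries the stored message.

## References

[1] I. Hubara, M. Courbariaux, D. Soudry, R. El-Yaniv, Y. Bengio. Binarized neural networks. *NeurIPS*, 2016.

[2] X. Guo, Z. Zhou, Y. Zhang, G. Katz, M. Zhang. OccRob: Efficient SMT-based occlusion robustness verification of deep neural networks. arXiv:2301.11912.

[3] C.-H. Cheng, G. Nührenberg, C.-H. Huang, H. Ruess. Verification of binarized neural networks via inter-neuron factoring. arXiv:1710.03107.

[4] H. Goyal, S. Dutta. Some complexity results for robustness verification of binarized neural networks. arXiv:2606.18918.

[5] W. Li et al. Exact and asymptotically complete robust verification of neural networks via Ising solvers. arXiv:2603.00408.

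[6] V. Froese, M. Grillo, C. Hertrich, M. Stargalla. Parameterized hardness of zonotope containment and neural network verification. arXiv:2509.22849.

[7] Yu. A. Zuev. Asymptotics of the logarithm of the number of threshold functions of the algebra of logic. *Soviet Mathematics Doklady* 39, 1989.

[8] A. M. Odlyzko. On subspaces spanned by random selections of ±1 vectors. *Journal of Combinatorial Theory, Series A* 47, 1988.

[9] MIT Hardness Group, J. Brunner, E. D. Demaine, F. Frei, T. Gomez, M. Hecher, J. Li, J. Lynch. ETH is dead, long live SH. arXiv:2611.02650.

[10] H. Molter. Running-time lower bounds under FPT ≠ W[1]. arXiv:2611.26080.

[11] K. A. Abrahamson, R. G. Downey, M. R. Fellows. Fixed-parameter tractability and completeness IV: On completeness for W[P] and PSPACE analogues. *Annals of Pure and Applied Logic* 73, 1995.

[12] J. Flum, M. Grohe. *Parameterized Complexity Theory*. Springer, 2006.

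[13] J. Díaz, J. Torán. Classes of bounded nondeterminism. *Mathematical Systems Theory* 23, 1990.

[14] G. Halász. Estimates for the concentration function of combinatorial number theory and probability. *Periodica Mathematica Hungarica* 8, 1977.
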